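# A PENALTY PROOF OF THE APPROXIMATE MAXIMUM PRINCIPLE IN CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Approximate Maximum Principle (AMP) of Mordukhovich and Shvartsman for discrete approximations of nonconvex control problems with endpoint constraints. The setting is theirs: smooth dynamics, a proper sequence of optimal controls, uniformly upper subdifferentiable cost and essential inequality constraints, and smooth, consistently perturbed equality constraints. The unessential constraints are assumed locally Lipschitz. This hypothesis is implicit in the original work, and we show that continuity would not suffice. The multipliers come from minimizing a sum of squares plus the number of mesh points at which the control has been changed. Neither hidden convexity nor a separation theorem is used. Without properness, the same argument gives the maximum condition with error at most $\varepsilon$ at all but $O(\varepsilon^{-2})$ points of every sufficiently fine mesh.

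**Key words.** optimal control, discrete approximations, approximate maximum principle, penalty functions, upper subgradients

**AMS subject classification.** 49K15, 49M25, 49J52, 93C55.

## 1 Introduction and Preliminaries

The subject of this paper is the Euler discretization of a Mayer problem: minimize $\varphi_0(x(t_1))$ along the trajectories of $\dot x=f(t,x,u)$, $u\in U$, under $m$ inequality and $r$ equality constraints on $x(t_1)$. With the step $h_N:=(t_1-t_0)/N$ and the mesh $T_N:=\{t_0,t_0+h_N,\ldots,t_1-h_N\}$, the discrete problems are

$$
(P_N)\qquad
\begin{cases}
\text{minimize } \varphi_0(x_N(t_1))\ \text{ subject to}\\
x_N(t+h_N)=x_N(t)+h_Nf(t,x_N(t),u_N(t)),\quad x_N(t_0)=x_0\in\mathbb R^n,\\
u_N(t)\in U,\quad t\in T_N,\\
\varphi_i(x_N(t_1))\le\gamma_{iN},\quad i=1,\ldots,m,\\
|\varphi_i(x_N(t_1))|\le\delta_{iN},\quad i=m+1,\ldots,m+r,
\end{cases}
$$

where $\gamma_{iN}\to0$ and $\delta_{iN}\downarrow0$. Throughout, $(\bar x_N,\bar u_N)$ is an optimal pair for $(P_N)$. Put $H(t,x,p,u):=\langle p,f(t,x,u)\rangle$, write $f_x$ for $\partial f/\partial x$, and consider the *adjoint system*

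$$
p_N(t)=p_N(t+h_N)+h_Nf_x(t,\bar x_N(t),\bar u_N(t))^{\top}p_N(t+h_N),\quad t\in T_N. \tag{1.1}
$$

Each solution of (1.1) has a nonnegative *defect* in the maximum condition,

$$
E_N(t):=\max_{v\in U}H(t,\bar x_N(t),p_N(t+h_N),v)-H(t,\bar x_N(t),p_N(t+h_N),\bar u_N(t)). \tag{1.2}
$$

An exact analogue of the Pontryagin Maximum Principle [10] would require $E_N\equiv0$, which may be impossible when the sets $f(t,x,U)$ are nonconvex. The *Approximate Maximum Principle* (AMP) asserts instead that $\max_{t}E_N(t)\to0$ for adjoint trajectories satisfying a transversality condition with normalized multipliers.

Gabasov and Kirillova [4] proved such a statement for smooth problems with a free endpoint, and Mordukhovich [6] did so for smooth problems with endpoint constraints. Mordukhovich and Shvartsman [8, Theorem 4.4] then allowed uniformly upper subdifferentiable costs and inequality constraints, with a transversality condition for *every* choice of upper subgradients. Theirs is the theorem proved here. A book account is given in [7, Section 6.4]. A further version of the AMP appears in [9]; we do not treat that version, and our comparisons refer to the argument of [6, 8].

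That argument is geometric. It starts from a finite-difference *hidden convexity* theorem for needle variations of a proper sequence of controls [6, Theorem 1]. From this one deduces that the convex hull of the linearized endpoint increments, shifted by $o(h_N)$, misses the negative orthant ([6, Lemma 3], [8, Lemma 4.3]). Convex separation then supplies the multipliers.

We replace these three steps by a single minimization over all controls, of the function

$$
\|R(u)\|^2+\#\{t\in T_N\mid u(t)\ne\bar u_N(t)\}.
$$

Here $R(u)$ measures how far the linearized cost and constraints are from a target that, by optimality, a few changes of the control cannot approach. At a minimizer, $R/\|R\|$ is the vector of multipliers. Changing one more control value and expanding a square bounds the defect at every unchanged point. Properness enters only at the end, to pass this bound to the boundedly many changed points. Thus no convex combination of needle variations has to be realized by a control. The proof also shows what remains of the AMP when properness fails.

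Several ideas are borrowed. Reading multipliers from a quadratic penalty is the method of McShane [5]. Penalizing the size of the set on which two controls differ goes back, in continuous time, to Ekeland [3] and, with endpoint constraints, to Clarke [2]. The increment formula in Lemma 4.1 is classical and also underlies [8, Theorem 4.1]. Proposition 3.2 contains known facts about semiconcave functions (see [1] and [8, Proposition 3.2]), which we prove directly. The properness and consistency conditions are due to [6]. Our contribution is the discrete penalty argument of Lemma 4.2 and its use in place of hidden convexity.

Section 2 lists the assumptions and shows why one of them has to be made explicit. Section 3 deals with upper subgradients. Section 4 proves the AMP. None of the results cited above is used in the proofs. Vector norms are Euclidean, and $|D|$ is the cardinality of a set $D$.

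## 2 Assumptions and a Counterexample

The first three assumptions are those of [8], with the terms "tube" and "uniformly" spelled out in (H1).

**(H1)** The set $U$ is compact in a metric $d$. For some $\rho>0$, the tubes $\{(t,x)\mid t\in T_N,\ \|x-\bar x_N(t)\|\le\rho\}$ lie in one compact set $\Omega$, and $f$ is continuous on $\Omega\times U$. On these tubes $f_x$ exists and is continuous in $x$, uniformly in $t,x,u$ and $N$.

**(H2)** The sequence $\{\bar u_N\}$ is *proper*. That is, whenever points $\tau_N\in T_N$ converge along a subsequence and $q\in\mathbb N$ is fixed, at least one of the two distances $d(\bar u_N(\tau_N),\bar u_N(\tau_N\pm qh_N))$ is eventually defined and tends to zero along that subsequence.

**(H3)** The perturbations are *consistent*: $h_N/\delta_{iN}\to0$ for $i=m+1,\ldots,m+r$.

Decreasing $\rho$, we may suppose that $f_x$ varies by at most $1$ on each ball of the tubes, so that $\|f_x\|\le1+2\rho^{-1}\max\|f\|$ there. Let $B$ be a common bound for $\|f\|$ and $\|f_x\|$ on the tubes. The sequence $\{\bar x_N(t_1)\}$ is bounded, and we denote by $X$ the compact set of its limit points.

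We use (H2) only through the following consequence: for every fixed $q\in\mathbb N$,

$$
\max_{t\in T_N}\ \min\big\{d(\bar u_N(t),\bar u_N(s))\ \big|\ s\in T_N,\ |s-t|=qh_N\big\}\to0\quad\text{as }N\to\infty. \tag{2.1}
$$

Indeed, if these maxima stayed away from zero along a subsequence, a convergent subsequence of the maximizing points would violate (H2).

As in [8], the inequality constraints are divided into two groups.

**(H4)** For some $l\in\{0,\ldots,m\}$, the ratios $(\gamma_{iN}-\varphi_i(\bar x_N(t_1)))/h_N$ are bounded for $1\le i\le l$ (*essential* constraints) and tend to $+\infty$ for $l<i\le m$ (*unessential* constraints). The functions $\varphi_{l+1},\ldots,\varphi_m$ are Lipschitz around each point of $X$.

The statement of [8, Theorem 4.4] lists no regularity condition on $\varphi_{l+1},\ldots,\varphi_m$. The discussion introducing it requires the inequality constraint functions to be uniformly upper subdifferentiable, which implies our Lipschitz condition by Proposition 3.2 below. Some condition of this kind is necessary.

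**Example 2.1 (continuity of the unessential constraints is not enough).** *The conclusion of Theorem 4.3 below, which is that of* [8, Theorem 4.4], *may fail if "Lipschitz" is replaced by "continuous" in* (H4).

**Proof.** On $[0,1]$ take $f=u$, $U=\{0,1\}$, $x_0=0$, $m=2$, $r=0$, and

$$
\varphi_0(x)=\varphi_1(x)=-x,\quad \gamma_{1N}=0,\qquad \varphi_2(x)=\sqrt{|x|},\quad \gamma_{2N}=\tfrac12\sqrt{h_N}.
$$

Every nonzero control gives $x_N(1)\ge h_N$ and violates the second constraint. Hence $\bar u_N\equiv0$, a proper sequence. The first constraint is essential and the second is unessential. The transversality and normalization conditions give $p_N\equiv\lambda_{0N}+\lambda_{1N}\ge1$, so $E_N(t)\ge1$ for all $t$ and $N$. □

## 3 Uniformly Upper Subdifferentiable Functions

The *Fréchet upper subdifferential* $\widehat\partial^+\varphi(x)$ consists of the vectors $x^*$ such that $\varphi(y)\le\varphi(x)+\langle x^*,y-x\rangle+o(\|y-x\|)$ as $y\to x$.

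**Definition 3.1 (uniform upper subdifferentiability [8]).** *A function $\varphi$ is uniformly upper subdifferentiable around $\bar x$ if it is finite on an open ball $V$ centered at $\bar x$ and one can choose vectors $\xi(x)$, $x\in V$, so that to each $\varepsilon>0$ there corresponds $\eta>0$ with*

$$
\varphi(y)-\varphi(x)-\langle\xi(x),y-x\rangle\le\varepsilon\|y-x\|\quad\text{for all }x,y\in V,\ \|y-x\|\le\eta. \tag{3.1}
$$

The uniformity lies in the independence of $\eta$ from $x$. Clearly $\xi(x)\in\widehat\partial^+\varphi(x)$. If $\varphi$ is $C^1$ around $\bar x$, then both $\varphi$ and $-\varphi$ satisfy the definition.

**Proposition 3.2 (uniform estimates for all upper subgradients).** *In Definition 3.1, inequality* (3.1) *holds with $\xi(x)$ replaced by any $x^*\in\widehat\partial^+\varphi(x)$ and with $\varepsilon$ replaced by $2\varepsilon$. On a smaller ball about $\bar x$, these upper subgradients are uniformly bounded and $\varphi$ is Lipschitz.*

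**Proof.** Let $x,y$ be as in (3.1), $w:=y-x$, and $0<s<1$. Apply (3.1) with the base point $x+sw$ to the points $y$ and $x$, and add the results with weights $s$ and $1-s$. The linear terms cancel, and division by $s$ gives

$$
\varphi(y)-\varphi(x)\le\frac{\varphi(x+sw)-\varphi(x)}{s}+2\varepsilon\|w\|.
$$

As $s\downarrow0$, the upper limit of the quotient is at most $\langle x^*,w\rangle$. This proves the first assertion.

Shrink $V$ until its diameter is at most $\min\{1,\eta\}$, where $\eta$ corresponds to $\varepsilon=1$. Then (3.1) with the base point $\bar x$ bounds $\varphi$ from above on $V$. Fix a cube $\bar x+[-2c,2c]^n\subset V$ with $c>0$. If $\|x-\bar x\|<c$ and $x^*\in\widehat\partial^+\varphi(x)$, choose a vertex $y$ for which the coordinates of $y-\bar x$ have signs opposite to those of $x^*$. Then

$$
c\|x^*\|\le-\langle x^*,y-x\rangle\le\varphi(x)-\varphi(y)+2.
$$

There are finitely many vertices, so this bounds $x^*$ uniformly. In particular $\xi$ is bounded near $\bar x$, and (3.1) yields the Lipschitz property. □

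## 4 AMP in Upper Subdifferential Form

In this section we assume (H1), (H3), (H4), and

**(H5)** Around each point of $X$, the functions $\varphi_0,\ldots,\varphi_l$ are uniformly upper subdifferentiable and $\varphi_{m+1},\ldots,\varphi_{m+r}$ are continuously differentiable.

Fix arbitrary $x^*_{iN}\in\widehat\partial^+\varphi_i(\bar x_N(t_1))$, $i=0,\ldots,l$. We take $N$ large and usually omit it from the notation. List the cost, the essential constraints, and the two sides of each perturbed equality as

$$
\begin{aligned}
g_0&:=\varphi_0-\varphi_0(\bar x(t_1)),\\
g_i&:=\varphi_i-\gamma_i, && i=1,\ldots,l,\\
g_{i^\pm}&:=\pm\varphi_i-\delta_i,\quad x^*_{i^\pm}:=\pm\nabla\varphi_i(\bar x(t_1)), && i=m+1,\ldots,m+r.
\end{aligned}
$$

The index $j$ will run over these $k:=1+l+2r$ functions. All of them satisfy $g_j(\bar x(t_1))\le0$.

The set $X$ is compact and $\operatorname{dist}(\bar x_N(t_1),X)\to0$. Proposition 3.2, applied on a finite cover of $X$, therefore shows that the vectors $x_j^*$ are bounded and that

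$$
g_j(\bar x(t_1)+w)\le g_j(\bar x(t_1))+\langle x_j^*,w\rangle+o(\|w\|), \tag{4.1}
$$

both uniformly in large $N$. Likewise, $\varphi_{l+1},\ldots,\varphi_m$ have a fixed Lipschitz constant on a ball of fixed radius about $\bar x(t_1)$.

Let $p_j$ solve (1.1) with $p_j(t_1)=-x_j^*$, and define $a(t,v)\in\mathbb R^k$ by

$$
a_j(t,v):=\big\langle p_j(t+h),\,f(t,\bar x(t),v)-f(t,\bar x(t),\bar u(t))\big\rangle,\quad t\in T_N,\ v\in U.
$$

Since $\|p_j(t)\|\le e^{B(t_1-t_0)}\|x_j^*\|$, we have $\|a(t,v)\|\le A$ with $A$ independent of $t,v,N$. For any control $u\colon T_N\to U$, feasible or not, put

$$
D(u):=\{t\in T_N\mid u(t)\ne\bar u(t)\},\qquad
F_j(u):=\frac{g_j(\bar x(t_1))}{h}-\sum_{t\in D(u)}a_j(t,u(t)).
$$

The first lemma is the only place where optimality is used.

**Lemma 4.1 (linearized optimality).** *Fix $M\in\mathbb N$. For all large $N$, every control $u$ with $|D(u)|\le M$ satisfies $\max_jF_j(u)\ge-1$.*

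**Proof.** Let $x$ be the trajectory of $u$, and let $\Delta x:=x-\bar x$. All estimates below are uniform in $t$ and in such controls $u$. While $x$ remains in the tube,

$$
\|\Delta x(t+h)\|\le(1+Bh)\|\Delta x(t)\|+2Bh\,\mathbf 1_{D(u)}(t).
$$

By induction, for large $N$ the trajectory never leaves the tube and $\|\Delta x(t)\|\le2BMe^{B(t_1-t_0)}h$. In particular, $x(t_1)$ satisfies the unessential constraints for large $N$, by (H4).

The state equation and (1.1) give

$$
\langle p_j(t+h),\Delta x(t+h)\rangle-\langle p_j(t),\Delta x(t)\rangle
=h\,a_j(t,u(t))+h\langle p_j(t+h),\zeta(t)\rangle, \tag{4.2}
$$

where

$$
\zeta(t):=f(t,x(t),u(t))-f(t,\bar x(t),u(t))-f_x(t,\bar x(t),\bar u(t))\Delta x(t).
$$

At the at most $M$ points of $D(u)$ we have $\zeta(t)=O(h)$. At the other points $a_j(t,u(t))=0$ and, by (H1), $\zeta(t)=o(h)$. Hence $h\sum_t\|\zeta(t)\|=o(h)$. Summing (4.2) over $T_N$ and applying (4.1) with $w=\Delta x(t_1)$, we obtain

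$$
g_j(x(t_1))\le hF_j(u)+o(h).
$$

If $N$ is large and $F_j(u)<-1$ for all $j$, then all the numbers $g_j(x(t_1))$ are negative. So $u$ is feasible and has a smaller cost than $\bar u$, a contradiction. □

The next lemma produces the multipliers.

**Lemma 4.2 (multipliers by penalization).** *Fix $K\in\mathbb N$ and put $M:=k(K+1)^2$. For all large $N$ there are a unit vector $\mu\in\mathbb R^k$ with nonnegative components and a set $D\subset T_N$ with $|D|\le M$ such that*

$$
\langle\mu,a(t,v)\rangle\le\frac{A^2+1}{2K}\quad\text{for all }t\in T_N\setminus D,\ v\in U, \tag{4.3}
$$

*and $\mu_{i^+}\mu_{i^-}=0$ for $i=m+1,\ldots,m+r$.*

**Proof.** Define

$$
R_j(u):=\max\{F_j(u)+K+1,\,0\},\qquad \Phi(u):=\|R(u)\|^2+|D(u)|.
$$

On the compact set $U^{T_N}$ of all controls, the first term of $\Phi$ is continuous and the second is lower semicontinuous. Let $\widehat u$ minimize $\Phi$, and write $R:=R(\widehat u)$ and $D:=D(\widehat u)$. Since $F_j(\bar u)\le0$ for all $j$,

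$$
|D|\le\Phi(\widehat u)\le\Phi(\bar u)\le M.
$$

Lemma 4.1 now gives $\|R\|\ge K$. Set $\mu:=R/\|R\|$.

Take $t\notin D$ and $v\in U$, and let $u$ be obtained from $\widehat u$ by changing its value at $t$ to $v$. Then $|D(u)|\le|D|+1$ and $F(u)=F(\widehat u)-a(t,v)$, so that $0\le R_j(u)\le|R_j-a_j(t,v)|$. The inequality $\Phi(\widehat u)\le\Phi(u)$ thus yields

$$
\|R\|^2\le\|R-a(t,v)\|^2+1.
$$

Expanding the square gives $2\langle R,a(t,v)\rangle\le A^2+1$, and (4.3) follows.

Finally, $a_{i^-}=-a_{i^+}$. By (H3), for large $N$,

$$
F_{i^+}(\widehat u)+F_{i^-}(\widehat u)=-2\delta_i/h\le-2(K+1).
$$

Hence $R_{i^+}$ and $R_{i^-}$ cannot both be positive. □

It remains to remove the exceptional set by means of properness.

**Theorem 4.3 (AMP with endpoint constraints; Mordukhovich and Shvartsman).** *Let $(\bar x_N,\bar u_N)$ be optimal for $(P_N)$, and assume* (H1)–(H5). *Choose any upper subgradients $x^*_{iN}\in\widehat\partial^+\varphi_i(\bar x_N(t_1))$, $i=0,\ldots,l$. Then there are multipliers satisfying*

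$$
\lambda_{iN}\ge0\ \ (i=0,\ldots,l),\qquad
\sum_{i=0}^l\lambda_{iN}^2+\sum_{i=m+1}^{m+r}\lambda_{iN}^2=1, \tag{4.4}
$$

*for which the solutions $p_N$ of* (1.1) *with*

$$
p_N(t_1)=-\sum_{i=0}^l\lambda_{iN}x^*_{iN}-\sum_{i=m+1}^{m+r}\lambda_{iN}\nabla\varphi_i(\bar x_N(t_1)) \tag{4.5}
$$

*obey the approximate maximum condition $\max_{t\in T_N}E_N(t)\to0$ as $N\to\infty$. Moreover, $\varphi_i(\bar x_N(t_1))-\gamma_{iN}=O(h_N)$ for $i=1,\ldots,l$.*

**Proof.** The last assertion is the definition of an essential constraint. Fix $K$, take $M,\mu,D$ from Lemma 4.2, and put

$$
\lambda_i:=\mu_i\ \ (i\le l),\qquad \lambda_i:=\mu_{i^+}-\mu_{i^-}\ \ (i>m),\qquad p:=\sum_j\mu_jp_j.
$$

Since $\mu_{i^+}\mu_{i^-}=0$, condition (4.4) holds. By linearity $p$ satisfies (1.1) and (4.5), and its defect satisfies

$$
E_N(t)=\max_{v\in U}\langle\mu,a(t,v)\rangle\le\frac{A^2+1}{2K}\quad\text{for }t\in T_N\setminus D. \tag{4.6}
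$$

Now let $t\in T_N$ be arbitrary. Put $s_0:=t$, and for $q=1,\ldots,M$ let $s_q\in\{t\pm qh\}\cap T_N$ attain the minimum in (2.1). These $M+1$ points are distinct, so one of them, say $s$, lies outside $D$. Both $\bar x$ and $p$ change by $O(h)$ in one step. Together with (2.1), this shows that the distance between

$$
(t,\bar x(t),p(t+h),\bar u(t))\quad\text{and}\quad(s,\bar x(s),p(s+h),\bar u(s))
$$

tends to zero as $N\to\infty$, uniformly in $t$. The function $H$ is uniformly continuous for $(t,x)\in\Omega$, $u\in U$ and bounded $p$. Hence (1.2) gives $E_N(t)=E_N(s)+o(1)$, uniformly in $t$. By (4.6) there is $N_K$ such that

$$
\max_{t\in T_N}E_N(t)\le\frac{A^2+1}{K}\quad\text{for all }N\ge N_K.
$$

Choose the numbers $N_K$ strictly increasing, and for $N_K\le N<N_{K+1}$ use the multipliers constructed with $K$. The choice for the finitely many $N<N_1$ is immaterial. Then $\max_tE_N(t)\to0$ along the whole sequence. □

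The theorem is false without properness [8, Example 2.1]. The proof shows, however, that the failure is confined to few mesh points.

**Corollary 4.4 (AMP without properness).** *Assume the hypotheses of Theorem 4.3 except* (H2), *and fix the upper subgradients. There is a constant $C$ with the following property. For each $\varepsilon\in(0,1]$ and all $N\ge N(\varepsilon)$, one can choose multipliers and an adjoint trajectory satisfying* (1.1), (4.4), (4.5) *so that $E_N(t)>\varepsilon$ at no more than $C\varepsilon^{-2}$ points of $T_N$.*

**Proof.** Estimate (4.6) was obtained without (H2). Use it with $K:=\lceil(A^2+1)/(2\varepsilon)\rceil$. Then $|D|\le k(K+1)^2\le k(A^2+5)^2/(4\varepsilon^2)$. □

**Remark 4.5 (form of the adjoint system).** Formula (1.6) of [8] has $p_N(t)$ in its last term, while the computations in that paper use $p_N(t+h_N)$, as in (1.1). Theorem 4.3 holds for both versions. Indeed, their one-step matrices $(I-h_Nf_x^\top)^{-1}$ and $I+h_Nf_x^\top$ differ by $O(h_N^2)$. For the same bounded terminal values, the adjoint trajectories and their defects therefore differ by $O(h_N)$.
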